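# The inverse of the star-discrepancy is linear in the dimension: a proof by reflection

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification*: 11K38, 60E15, 65D32.

**1. Introduction.** The star-discrepancy measures how well an average over $n$ points reproduces the volumes of boxes anchored at the origin. Through the Koksma–Hlawka inequality it controls the error of quasi-Monte Carlo integration. For $\mathbf t_1,\dots,\mathbf t_n\in[0,1]^d$ it is given by

$$\operatorname{disc}^*_\infty(\mathbf t_1,\dots,\mathbf t_n)=\sup_B\Big|\operatorname{vol}(B)-\frac1n\sum_{i=1}^n1_B(\mathbf t_i)\Big|.\tag{1}$$

Throughout, $B$ runs over the boxes $[\mathbf 0,\mathbf x)=[0,x_1)\times\dots\times[0,x_d)$ with $\mathbf x\in[0,1]^d$. We write $\operatorname{disc}^*_\infty(n,d)$ for the infimum of (1) over all choices of $n$ points, and

$$n^*_\infty(d,\varepsilon)=\min\{n:\operatorname{disc}^*_\infty(n,d)\le\varepsilon\}$$

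for its inverse. If arbitrary real weights are allowed in place of $1/n$, the corresponding inverse is denoted by $n_\infty(d,\varepsilon)$. It is at most $n^*_\infty(d,\varepsilon)$.

Heinrich, Novak, Wasilkowski and Woźniakowski (2001) discovered that these inverses grow linearly in $d$. Their Theorems 3 and 8 provide positive absolute constants $c$, $c'$ and $\varepsilon_0$ such that

$$\operatorname{disc}^*_\infty(n,d)\le c\sqrt{d/n}\qquad\text{for all } n,d\in\mathbb N,\tag{2}$$

and hence $n^*_\infty(d,\varepsilon)\le\lceil c^2d\varepsilon^{-2}\rceil$, while

$$n_\infty(d,\varepsilon)\ge c'd\log\varepsilon^{-1}\qquad\text{for all } d\in\mathbb N,\ \varepsilon\in(0,\varepsilon_0].\tag{3}$$

The hard part is (2), which they deduced from theorems of Talagrand (1994) and Haussler (1995). The simplest proof known to us is that of Aistleitner (2011), with $c=10$. It uses the bracketing covers of Gnewuch (2008) at all dyadic scales, decomposes each box along a chain of approximations, and applies the inequalities of Hoeffding and Bernstein with a union bound at each scale. Refinements of this scheme gave $c=2.4968$ (Gnewuch, Pasing and Weiß (2021)), $c=2.4631832$ (Weiß (2026)) and $c=2.3463$ (Suzuki (2026)). For independent uniform points and $n\ge d$, the order $\sqrt{d/n}$ is sharp by Doerr (2014). Dick (2026) showed that no uniform bound $n^*_\infty(d,\varepsilon)\le Cd^q\varepsilon^{-p}$ holds with $p<2$.

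We give a proof of (2) without covers, chaining or VC-dimension. Attach random signs to the points. A reflection shows that each of the $d$ constraints defining a box at most doubles the probability of a large signed sum. The supremum over all boxes therefore costs only a factor $2^d$, which is absorbed by the Gaussian tail of a single random walk. Beyond this we need only the inequalities of Jensen and Markov. For $n$ independent uniform points we obtain

$$\mathbb P\{\operatorname{disc}^*_\infty(\mathbf t_1,\dots,\mathbf t_n)\ge\varepsilon\}\le2^{d+2}e^{-n\varepsilon^2/4}$$

(see Theorem 1). The short proof also improves the constant: (2) holds with $c=2.15$ (see Corollary 1).

The ingredients are classical. Lemma 1 below is a case of Lévy's inequality for sums with several indices, as in Paranjape and Park (1973); we include its proof. Iterating a maximal inequality over the coordinates appears already in Wichura (1969) and Cairoli (1970). The use of a second sample goes back to Vapnik and Červonenkis (1971). Our coin tossing step imitates the usual de-Poissonization of monotone events (see Mitzenmacher and Upfal (2005), Chapter 5). Poissonization and maximal inequalities have also long been used to bound multivariate empirical processes in fixed dimension (see Einmahl (1987) and the work of Ruymgaart and Wellner cited there); we have not traced the dependence on $d$ in those arguments. Our contribution is the short route from these ideas to (2), which we have not seen in the literature.

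We also prove (3), in the stronger form

$$n_\infty(d,\varepsilon)>\frac d{32\varepsilon}\qquad\text{for all } d\in\mathbb N,\ \varepsilon\in(0,1/8)$$

(see Theorem 2). The order $d/\varepsilon$ is due to Hinrichs (2004). Elementary proofs for equal weights were found by Aistleitner and Hinrichs (2018) and Steinerberger (2023). Our argument is a condensed form of Steinerberger's: it replaces his iteration by one use of the pigeonhole principle, and it covers arbitrary real weights.

**2. Upper bounds.** By *random signs* we mean independent random variables equal to $+1$ or $-1$ with probability $1/2$ each. All suprema over boxes can be restricted to rational $\mathbf x$, so they are measurable.

LEMMA 1. *Fix $\mathbf z_1,\dots,\mathbf z_m\in[0,1)^d$, let $\sigma_1,\dots,\sigma_m$ be random signs, and put*

$$M=\max_B\sum_{i=1}^m\sigma_i1_B(\mathbf z_i).$$

*Then for every real $r$,*

$$\mathbb P\{M\ge r\}\le2^d\,\mathbb P\{\sigma_1+\dots+\sigma_m\ge r\}.$$

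Proof. Let $\mathcal B_j$ consist of the boxes $[\mathbf 0,\mathbf x)$ with $x_{j+1}=\dots=x_d=1$, and let $M_j$ be the maximum taken over $\mathcal B_j$ only. Then $M_d=M$ and $M_0=\sigma_1+\dots+\sigma_m$. So it suffices to show that

$$\mathbb P\{M_j\ge r\}\le2\,\mathbb P\{M_{j-1}\ge r\},\qquad j=1,\dots,d.\tag{4}$$

Fix $j$, and number the points in nondecreasing order of their $j$th coordinates. Let $A$ be the set of sign vectors $\sigma$ such that

$$\sum_{i=1}^k\sigma_i1_B(\mathbf z_i)\ge r\quad\text{for some }k\in\{0,\dots,m\}\text{ and some }B\in\mathcal B_{j-1}.\tag{5}$$

A box in $\mathcal B_j$ is a box in $\mathcal B_{j-1}$ cut by a constraint on the $j$th coordinate, and this constraint selects an initial segment of the points. Hence $\{M_j\ge r\}\subseteq A$.

For $\sigma\in A$, take the least $k$ for which (5) holds, and obtain $\sigma'$ by reversing the signs $\sigma_{k+1},\dots,\sigma_m$. The first $k$ signs are unchanged, so $\sigma'$ belongs to $A$ and has the same least $k$. Thus $\sigma\mapsto\sigma'$ is an involution of $A$. With $B$ as in (5),

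$$\sum_{i=1}^m\sigma_i1_B(\mathbf z_i)+\sum_{i=1}^m\sigma'_i1_B(\mathbf z_i)=2\sum_{i=1}^k\sigma_i1_B(\mathbf z_i)\ge2r.$$

Therefore at least one of $\sigma$ and $\sigma'$ satisfies $M_{j-1}\ge r$. So at least half of the elements of $A$ do, which proves (4). ∎

THEOREM 1. *Let $n,d\in\mathbb N$, and let $D$ be the star-discrepancy of $n$ independent points, uniformly distributed in $[0,1)^d$. Then for every $\varepsilon>0$,*

$$\mathbb P\{D\ge\varepsilon\}\le2^{d+2}e^{-n\varepsilon^2/4}.$$

*Moreover,*

$$\operatorname{disc}^*_\infty(n,d)\le\mathbb ED\le2\sqrt{\frac{(d+2)\log2}{n}}\le3\sqrt{\frac dn}.\tag{6}$$

Proof. Fix $\lambda>0$. Let $\mathbf t_1,\mathbf t_2,\dots$ and $\mathbf u_1,\mathbf u_2,\dots$ be independent uniform points in $[0,1)^d$. Put $D=\operatorname{disc}^*_\infty(\mathbf t_1,\dots,\mathbf t_n)$ and

$$W=\max_B\sum_{i=1}^n\big(1_B(\mathbf t_i)-1_B(\mathbf u_i)\big).$$

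We first compare $D$ with $W$. Averaging over the $\mathbf u_i$, or over the $\mathbf t_i$, gives

$$\sup_B\sum_{i=1}^n\big(1_B(\mathbf t_i)-\operatorname{vol}(B)\big)\le\mathbb E_{\mathbf u}W,\qquad\sup_B\sum_{i=1}^n\big(\operatorname{vol}(B)-1_B(\mathbf u_i)\big)\le\mathbb E_{\mathbf t}W.$$

By Jensen's inequality, each supremum $Y$ here satisfies $\mathbb Ee^{\lambda Y}\le\mathbb Ee^{\lambda W}$. Now $nD$ is the larger of two random variables distributed as these two suprema. Hence

$$\mathbb Ee^{\lambda nD}\le2\,\mathbb Ee^{\lambda W}.\tag{7}$$

Next we compare $W$ with a randomly signed sum. Take random signs $\sigma_1,\dots,\sigma_{2n}$, independent of all the points. For $i=1,\dots,2n$, let $\mathbf z_i$ be the next unused point of the sequence $\mathbf t_1,\mathbf t_2,\dots$ if $\sigma_i=+1$, and the next unused point of $\mathbf u_1,\mathbf u_2,\dots$ if $\sigma_i=-1$. Whatever the signs are, the $\mathbf z_i$ are independent and uniform. So they are independent of the signs.

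Define $M$ as in Lemma 1, with $m=2n$. If at least $n$ signs are positive, then $\mathbf t_1,\dots,\mathbf t_n$ all occur with sign $+1$, and only points among $\mathbf u_1,\dots,\mathbf u_n$ occur with sign $-1$. In that case $M\ge W$. This event has probability at least $1/2$ and is independent of $W$, so

$$\mathbb Ee^{\lambda W}\le2\,\mathbb Ee^{\lambda M}.\tag{8}$$

Finally, apply Lemma 1 conditionally on the $\mathbf z_i$, and integrate against $\lambda e^{\lambda r}dr$ over $\mathbb R$. Since $\cosh\lambda\le e^{\lambda^2/2}$, we get

$$\mathbb Ee^{\lambda M}\le2^d\,\mathbb Ee^{\lambda(\sigma_1+\dots+\sigma_{2n})}=2^d(\cosh\lambda)^{2n}\le2^de^{\lambda^2n}.\tag{9}$$

Together, (7), (8) and (9) give

$$\mathbb Ee^{\lambda nD}\le2^{d+2}e^{\lambda^2n}.$$

Markov's inequality with $\lambda=\varepsilon/2$ yields the tail bound. Jensen's inequality yields $\mathbb ED\le\lambda+(d+2)\log2/(\lambda n)$. Taking $\lambda=\sqrt{(d+2)\log 2/n}$ proves (6), because $4(d+2)\log2\le9d$. ∎

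This completes the proof of (2). For a better constant we treat the first two dimensions separately.

COROLLARY 1. *For all $n,d\in\mathbb N$,*

$$\operatorname{disc}^*_\infty(n,d)\le2.15\sqrt{d/n}.$$

Proof. For $d\ge3$ use (6) and

$$4(d+2)\log2\le\tfrac{20}3\,d\log2<2.15^2d.$$

For $d=1$, the points $(2i-1)/(2n)$ have discrepancy $1/(2n)$.

For $d=2$, put $k=\lfloor\sqrt n\rfloor$ and take the $k^2$ points $\big(\frac{2i-1}{2k},\frac{2l-1}{2k}\big)$, $1\le i,l\le k$. The number of values $(2i-1)/(2k)$ in $[0,x)$ differs from $kx$ by at most $1/2$. Hence the number of these points in a box $B$ differs from $k^2\operatorname{vol}(B)$ by at most $k$. Place the remaining $n-k^2\le2k$ points anywhere. The discrepancy is then at most $3k/n\le3/\sqrt n<2.15\sqrt{2/n}$. ∎

REMARK 1. The proof of Theorem 1 uses no special property of the Lebesgue measure. The bounds on $D$ hold for every Borel probability measure $\mu$ on $[0,1)^d$, if the points are drawn from $\mu$ and $\operatorname{vol}(B)$ is replaced by $\mu(B)$ in (1). The structure of boxes is essential in Lemma 1, however. We do not reprove the extension to all Vapnik–Červonenkis classes in Theorem 4 of Heinrich *et al.* (2001).

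In terms of the inverse, (6) says that

$$n^*_\infty(d,\varepsilon)\le\big\lceil4(d+2)\varepsilon^{-2}\log2\big\rceil,$$

where $4\log2<2.773$. For example,

$$n^*_\infty(10,0.1)\le3328,\qquad n^*_\infty(40,0.1)\le11645.$$

The values obtained for the same quantities from Theorem 1 of Heinrich *et al.* (2001) are $42981$ and $214503$.

**3. Lower bounds.** We look for two boxes that contain the same points but have different volumes. No choice of weights can be accurate on both.

THEOREM 2. *Let $n,d\in\mathbb N$. For all $\mathbf t_1,\dots,\mathbf t_n\in[0,1]^d$ and all $a_1,\dots,a_n\in\mathbb R$,*

$$\sup_B\Big|\operatorname{vol}(B)-\sum_{i=1}^na_i1_B(\mathbf t_i)\Big|\ge\frac1{8\lceil2n/d\rceil}.\tag{10}$$

*Consequently, $n_\infty(d,\varepsilon)>d/(32\varepsilon)$ for all $\varepsilon\in(0,1/8)$.*

Proof. Put $m=\lceil2n/d\rceil$. For $k=0,\dots,m$, let $s_k=(m+k)/(2m)$, and let $Q_k=[0,s_k^{2/d})^d$ be the anchored cube of volume $s_k^2$. The $m$ shells $Q_k\setminus Q_{k-1}$ are disjoint, so one of them contains at most $n/m\le d/2$ of the points. Fix such a $k$, and let $\alpha<\beta$ be the side lengths of $Q_{k-1}$ and $Q_k$.

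Every point in this shell has a coordinate that is at least $\alpha$. Choose one such coordinate for each of these points, and let $J$ be the set of chosen indices. Then $|J|\le d/2$.

Put $x_j=\alpha$ for $j\in J$ and $x_j=\beta$ otherwise. The box $[\mathbf 0,\mathbf x)$ lies between $Q_{k-1}$ and $Q_k$ and contains no $\mathbf t_i$ from the shell. It therefore contains exactly the same $\mathbf t_i$ as $Q_{k-1}$. On the other hand, its volume is at least $(\alpha\beta)^{d/2}=s_{k-1}s_k$, so

$$\operatorname{vol}([\mathbf 0,\mathbf x))-\operatorname{vol}(Q_{k-1})\ge s_{k-1}(s_k-s_{k-1})\ge\frac1{4m}.$$

The weighted sum takes the same value on both boxes. Its error on one of them is thus at least $1/(8m)$, which is (10).

Now let $n=n_\infty(d,\varepsilon)$ with $\varepsilon<1/8$. The empty sum has error $1$, so $n\ge1$, and (10) gives $m\ge1/(8\varepsilon)>1$. Hence $m\ge2$ and

$$\frac{2n}d>m-1\ge\frac m2\ge\frac1{16\varepsilon}.\qquad∎$$

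Since $\varepsilon^{-1}\ge\log\varepsilon^{-1}$, Theorem 2 implies (3). Combining it with Corollary 1, we have for all $d\in\mathbb N$ and $\varepsilon\in(0,1/8)$,

$$\frac d{32\varepsilon}<n_\infty(d,\varepsilon)\le n^*_\infty(d,\varepsilon)\le\Big\lceil\frac{4.63\,d}{\varepsilon^2}\Big\rceil.$$
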